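# The Number of Measurements Required by the Weighted $L_{p-q}$ Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether minimizing $\|y\|_p-\alpha\|y\|_q$ ($0<p\le1<q\le2$, $0\le\alpha\le1$) needs fewer measurements than $L_1$ minimization when each model is given its best matrix. For 2-sparse signals in $\mathbb R^M$, $L_1$ minimization is known to need $\log_2M+O(1)$ measurements. We prove that every other member of the family needs fewer by a constant factor, however close it is to $L_1$. For the $L_{1-2}$ model, $0.979\log_2M+9$ measurements suffice. At general sparsity we show that the subtracted norm is worth at most one nonzero entry, whereas any decrease of $p$ is worth a fixed proportion of the entries.

*2020 Mathematics Subject Classification.* 90C26, 94A12, 52B12

*Keywords.* Compressed sensing, non-convex minimization, number of measurements, neighborly polytope

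## 1. Introduction

Compressed sensing, which goes back to Candès, Romberg and Tao [3] and Donoho [6], reconstructs a sparse vector $x\in\mathbb R^M$ from $z=\mathbf Ax$, where $\mathbf A\in\mathbb R^{N\times M}$ has few rows. The standard method is

$$\min_y\|y\|_1\quad s.\,t.\quad \mathbf Ay=z.\tag{1}$$

Gribonval and Nielsen [13] studied the $L_p$ quasi-norm in place of $\|y\|_1$. Esser et al. [8] and Yin et al. [19] used $\|y\|_1-\|y\|_2$, and Zhao et al. [20] used $\|y\|_p-\|y\|_q$. Nigam and Yadav [15] combined these in the weighted $L_{p-q}$ penalty $\|y\|_p-\alpha\|y\|_q$. They gave a restricted isometry condition for it and described it as more effective than $L_1$ and $L_p$.

A sufficient condition cannot settle such a comparison, because it never shows that the competing model fails. We therefore ask: *if each model may use its best matrix, does the weighted $L_{p-q}$ model need fewer measurements?*

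For (1), the optimal number of measurements is a question about centrally symmetric neighborly polytopes [7]. For 2-sparse signals it equals $\log_2M+O(1)$, by Linial and Novik [14] and Novik [16]. To our knowledge, its leading constant is unknown for every larger fixed sparsity.

For non-convex models the closest results are the following.

- Gribonval and Nielsen [12] showed that $L_p$ is never worse than $L_1$ for uniform recovery. Tran and Webster [17] showed the same for $L_{1-2}$, which also succeeds in most borderline cases of (1). Borderline matrices still need $\log_2M$ rows (Remark 4.3).
- Bi and Tang [1] studied null space conditions for $L_{1-2}$, and Ge et al. [10] improved its restricted isometry conditions.
- Wang et al. [18] compared $L_p$ with $L_1$ on Gaussian matrices.
- The upper and lower bounds of Chartrand and Staneva [4] and Foucart et al. [9] for $s$-sparse recovery by $L_p$ both have order $s(1+p\log(M/s))$. Their constants differ, so they separate $L_r$ from $L_p$ only when $r/p$ is small.

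We prove that $L_1$ is the *only* member of the family that needs $(1-o(1))\log_2M$ measurements for 2-sparse signals (Theorem 4.1). We know of no earlier constant-factor saving over the best $L_1$ matrix, either for $L_{1-2}$ or for $L_p$ with $p$ near 1. We then compare the parameters at all sparsity levels (Theorems 4.2 and 4.4).

Section 2 fixes notation and recalls two known results. Section 3 states the model and proves four lemmas. Section 4 contains the main theorems. Section 5 gives an explicit constant for $\alpha=1$.

## 2. Notations and Preliminaries

We write $y_1^*\ge y_2^*\ge\cdots$ for the moduli of the entries of $y$, followed by zeros, and $y_S$ for the restriction of $y$ to $S$. Put

$$\mu(y)=\|y\|_p^p,\qquad \sigma_k(y)=\sum_{i>k}(y_i^*)^p .$$

The function $\mu$ is subadditive. To a vector $v$ we attach

$$a=(v_1^*,v_2^*),\qquad w=(v_3^*,v_4^*,\dots),\qquad \tau=\sum_{i\ge5}v_i^*,\qquad d=\|a\|_1-\|w\|_1.\tag{2}$$

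**Definition 2.1.** A matrix $\mathbf A$ is *$s$-exact* for a penalty $g$ if every $s$-sparse $x$ is the unique minimizer of $g$ on $\{y:\mathbf Ay=\mathbf Ax\}$. It is *weakly $s$-exact* if every such $x$ is a minimizer. The least number of rows of an $s$-exact matrix with $M$ columns is denoted by $N_g(s,M)$, or by $N_p(s,M)$ if $g=\|\cdot\|_p$.

Both properties survive the deletion of columns.

**Lemma 2.2 ([13]; [9, Lemma 2.2]).** *$\mathbf A$ is $s$-exact for $L_p$ if and only if $\mu(v_S)<\mu(v_{S^c})$ for all $0\ne v\in\ker\mathbf A$ and $|S|\le s$.*

**Lemma 2.3 ([7, 14, 16]).** *For $M\ge2$, $\ \log_2M+1\le N_1(2,M)\le\log_2M+3$.*

Indeed, $\mathbf A$ is 2-exact for $L_1$ exactly when its columns and their negatives are the $2M$ vertices of a centrally symmetric 2-neighborly polytope [7]. Such a polytope in $\mathbb R^N$ has at most $2^N$ vertices [5, 14], and it can have $2^{N-1}+2$ [16].

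## 3. Formulation of Minimization Model

For $0<p\le1<q\le2$ and $0\le\alpha\le1$, the model is

$$\min_y\ g(y)=\|y\|_p-\alpha\|y\|_q\quad s.\,t.\quad \mathbf Ay=z.\tag{3}$$

It reduces to (1) when $(p,\alpha)=(1,0)$. The first lemma adapts the majorization method of [17] to $p$-th powers.

**Lemma 3.1.** *(i) If $\sigma_k(x)\le\sigma_k(y)$ for all $k\ge0$, then $g(x)\le g(y)$. The inequality is strict if also $\alpha>0$ and $\|y\|_0>\max\{\|x\|_0,1\}$.*

*(ii) If $x$ is $s$-sparse and $\mu(v_S)\le\mu(v_{S^c})$ for all $|S|\le s$, then $\sigma_k(x)\le\sigma_k(x+v)$ for all $k$.*

*Proof.* (i) Assume $y\neq0$. Put $u_i=(1-t)(x_i^*)^p+t(y_i^*)^p$ and $F(t)=g(u^{1/p})$. For $0<t<1$, summation by parts gives

$$pF'(t)=\sum_{k\ge0}(G_{k+1}-G_k)\big(\sigma_k(y)-\sigma_k(x)\big),$$

where $G_0=0$ and

$$G_i=\|u\|_1^{1/p-1}-\alpha\|u\|_{q/p}^{1/p-1}\big(u_i/\|u\|_{q/p}\big)^{q/p-1}.$$

Since $0\le G_1\le G_2\le\cdots$, we have $F'\ge0$. Under the extra hypotheses the term with $k=\|x\|_0$ is positive, because $u_k>u_{k+1}$ if $k\ge1$, and $u_1<\|u\|_{q/p}$ if $k=0$.

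(ii) We may assume $k<s$. Let $S\supseteq\operatorname{supp}x$ have $s$ elements, let $J$ index the $k$ largest moduli of $y=x+v$, and choose $R\subseteq S\setminus J$ with $|R|=s-k$. Adding $\mu(v_S)\le\mu(v)/2$ and $\mu(v_{R\cup J})\le\mu(v)/2$ gives $\mu(v_R)\le\mu(v_{(S\cup J)^c})$. Hence

$$\sigma_k(x)\le\mu(x_R)\le\mu(y_R)+\mu(v_R)\le\mu(y_R)+\mu(y_{(S\cup J)^c})\le\sigma_k(y).\qquad\square$$

By (i), $g$ does not increase when moduli are decreased, or when two entries are merged into their sum or difference.

**Lemma 3.2.** *Let $p=1$ and $\alpha>0$. Then $\mathbf A$ is weakly 2-exact provided that every $v\in\ker\mathbf A$ with $d>0$ satisfies*

$$d\le\alpha\min\{a_2,\ \|a\|_q-\|w\|_q\}.\tag{4}$$

*Proof.* Let $v\in\ker\mathbf A$, let $x$ be supported on $\{i,j\}$ with $|v_i|\ge|v_j|$, and put $y=x+v$. If $d\le0$, Lemma 3.1 gives $g(x)\le g(y)$.

Otherwise (4) says that $a_1+(1-\alpha)a_2\le\|w\|_1$ and $g(a)\le g(w)$. Replace $a$ by $(|v_i|,|v_j|)$ and $w$ by the remaining moduli in decreasing order. This decreases $a$ and increases $w$ entrywise, so (4) holds for the new $a,w,d$.

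Put $t=(|y_i|,|y_j|)$ and $b=\|a\|_q-a_2$. The function $\chi(u)=(a_2+u^{1/q})^q-a_2^q$ is concave and vanishes at 0, so it is subadditive. Also $\chi(b^q)=a_1^q$ and $\chi(t_l^q)\le(a_l+t_l)^q-a_l^q$ for $l=1,2$. Therefore $\|(t,b)\|_q+a_2\le\|a+t\|_q$. By (4) and the triangle inequality,

$$\|(t,w)\|_q+\tfrac d\alpha\le\big\|\big(t,\|a\|_q-\tfrac d\alpha\big)\big\|_q+\tfrac d\alpha\le\|(t,b)\|_q+a_2\le\|a+t\|_q .$$

This gives $g(y)=g(t,w)\ge g(a+t)\ge g(x)$. $\square$

**Lemma 3.3.** *Let $(p,\alpha)\ne(1,0)$. There is $\kappa=\kappa(p,q,\alpha)>0$ such that $\mathbf A$ is weakly 2-exact whenever*

$$d\le\kappa\min\{a_2,\tau\}\quad\text{for all }v\in\ker\mathbf A.\tag{5}$$

*Proof.* Normalize $a_1+a_2=2$, so that all $w_i\le1$. If $d>0$, then $\|w\|_1<2$, and so $w_i\le2/3$ for $i\ge3$.

For $p<1$ take $\kappa=(3/2)^{1-p}-1$. If $d\le0$, then $\mu(w)\ge\|w\|_1\ge2$. If $d>0$, then $\mu(w)\ge2-d+\kappa\tau\ge2$. Since $\mu(a)\le2$, Lemma 3.1 applies.

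For $p=1$ put $c=1-(2/3)^{q-1}$ and $\kappa=\alpha c/4$. If $d>0$, then $\|w\|_q^q\le2-c\tau$, while $\|a\|_q^q\ge2$. Thus $\|a\|_q-\|w\|_q\ge c\tau/4$, and (4) holds. $\square$

Part (ii) of the next lemma removes ties with extra coordinates, an idea used for the cube in [11, 16].

**Lemma 3.4.** *(i) If an $N_0\times M_0$ matrix is weakly 2-exact, then so is some $nN_0\times M_0^n$ matrix, for every $n\geq1$.*

*(ii) If $(p,\alpha)\ne(1,0)$, every weakly 2-exact matrix $\mathbf B$ becomes 2-exact after two suitable rows are added.*

*Proof.* (i) Take as columns all stacks of $n$ columns of the given matrix. Let $x$ be supported on two stacks, and let $y$ have the same measurements. Choose a block in which the two stacks use different columns. Let $\pi$ add up the entries whose stacks use the same column in that block. Then $\pi x$ and $\pi y$ have the same measurements under the given matrix, so $g(y)\ge g(\pi y)\ge g(\pi x)=g(x)$.

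(ii) Let $x$ be 2-sparse and let $y$ be any minimizer with $\mathbf By=\mathbf Bx$. Put $I=\operatorname{supp}x\cup\operatorname{supp}y$. We claim that $\dim(\ker\mathbf B\cap\mathbb R^I)\le2$.

On an open orthant of $\mathbb R^{\operatorname{supp}y}$, the function $g$ is strictly concave along every line that misses the origin. So if $\mathbf By\ne0$, the columns indexed by $\operatorname{supp}y$ are independent, and the claim follows. If $\mathbf By=0$, then $g(x)=g(y)=0$. In that case both vectors are 1-sparse and $|I|\le2$.

Thus $y-x$ lies in one of finitely many subspaces of dimension at most 2. Two generic rows are injective on each of them. $\square$

## 4. Recovery Results

**Theorem 4.1.** *The limit*

$$\nu(p,q,\alpha)=\lim_{M\to\infty}\frac{N_g(2,M)}{\log_2M}$$

*exists. It equals 1 if $(p,\alpha)=(1,0)$, and it is strictly less than 1 for all other parameters.*

*Proof.* The case $(p,\alpha)=(1,0)$ is Lemma 2.3. In the other cases, Lemma 3.4 shows that the limit exists and equals the infimum of $N_0/\log_2M_0$ over weakly 2-exact $N_0\times M_0$ matrices with $M_0\ge2$. By Lemma 3.3, it suffices to find, for each $\kappa>0$, one matrix satisfying (5) with $M_0>2^{N_0}$.

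Let $D$ be a large integer. All implied constants below are absolute.

*Step 1: the matrix.* Choose integers $m,n$ with $2^m>8D$ and $n\ge2mD^4$. Let $Y$ be the set of arrays $b\in\{\pm1\}^{m\times n}$ in which every row $b_\ell$ has mean $\bar b_\ell$ with $|\bar b_\ell|\le D^{-2}$. Chebyshev's inequality gives $|Y|\ge2^{mn-1}$.

The columns are indexed by the pairs $(b,u)$ with

$$b\in Y,\qquad u\in\{\pm1\}^Y,\qquad u_b=1,\qquad \#\{k:u_k=1\}\equiv j_0\pmod D.$$

We call $b$ the *label* of the column. The congruence is the one used in codes that detect asymmetric errors [2]. For the most frequent residue $j_0$ there are $M_0\ge2^{mn+|Y|-2}/D$ columns.

The rows are the following functions of $(b,u)$:

$$1,\qquad b_{\ell t}-b_{\ell n}\quad(\ell\le m,\ t<n),\qquad \zeta_k=u_k+D^{-1}\mathbf 1_{\{b=k\}}\quad(k\in Y).$$

There are $N_0=1+m(n-1)+|Y|$ of them, so $M_0\ge2^{N_0+m-3}/D>2^{N_0}$. Let $\mathcal R$ be their span.

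*Step 2: interpolation.* Let $Q$ be a set of four columns. We claim the following.

(a) For each $(\ell,t)$ there is $\beta\in\mathcal R$, depending only on the label, with $\beta=b_{\ell t}$ on $Q$ and $|\beta|\le1+C_0D^{-2}$ everywhere. Here $C_0$ is absolute.

(b) If at most three labels occur in $Q$, then for each $k\in Y$ there is $\beta\in\mathcal R$ with $\beta=u_k$ on $Q$ and $|\beta|\le1+O(1/D)$ everywhere.

For (a), take a maximal independent subfamily of the vectors $b_\ell$ occurring in $Q$. Choose coordinates on which it forms an invertible sign matrix, of order at most 4. Cramer's rule gives a linear form $\chi$ in these coordinates, with coefficients $O(D^{-2})$, such that $\chi(b_\ell)=\bar b_\ell$ on $Q$. Put

$$\beta=b_{\ell t}-\frac{\bar b_\ell-\chi(b_\ell)}{1-\chi(1,\dots,1)}.$$

This linear form in $b_\ell$ vanishes at $(1,\dots,1)$, so it belongs to $\mathcal R$. The fraction is zero on $Q$ and is $O(D^{-2})$ on $Y$.

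For (b), it suffices to find $h\in\mathcal R$ with $h=\mathbf 1_{\{b=k\}}$ on $Q$ and $h=O(1)$ everywhere, for then $\beta=\zeta_k-h/D$ works. If the indicator is constant on $Q$, take $h$ constant. Otherwise let $k',k''$, possibly equal, be the labels in $Q$ other than $k$. Choose functions $X',X''$ of the form $(1\pm b_{\ell t})/2$ with

$$X'(k)=X''(k)=1,\qquad X'(k')=X''(k'')=0.$$

One of $X'$, $X''$, $X'+X''-1$ equals the indicator on $Q$. Replacing the entries $b_{\ell t}$ in it by the functions from (a) gives $h$.

*Step 3: two certificates.* Let $v\ne0$ be a null vector. Let $Q$ carry its four largest moduli, with $|v_i|=a_1$ and $|v_j|=a_2$. We may assume $v_i>0$. If $v_j\ge0$, the constant row gives $d\le0$, so let $v_j<0$. We shall find $\phi,\phi'\in\mathcal R$ and $\eta=O(1/D)$ such that

$$\phi(i)=1,\quad\phi(j)=-1,\quad|\phi|\le1\text{ on }Q,\quad|\phi|\le1+\eta\text{ everywhere},\tag{6}$$

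$$\phi'(i)=1,\quad\phi'(j)\le-1,\quad-1-\eta\le\phi'\le1\text{ everywhere}.\tag{7}$$

Then $\langle\phi,v\rangle=0$ gives $a_1+a_2\le w_1+w_2+(1+\eta)\tau$, that is, $d\le\eta\tau$. Likewise $\langle\phi'+\eta/2,v\rangle=0$ gives

$$(1+\tfrac\eta2)a_1+(1-\tfrac\eta2)a_2\le(1+\tfrac\eta2)\|w\|_1,$$

so $d\le\eta a_2$. For large $D$ this proves (5).

*Step 4: construction of the certificates.* Write $i=(b^0,u^0)$ and $j=(b^1,u^1)$, and put $\psi=1+D^{-1}-\zeta_{b^0}\in\mathcal R$. Then $\psi=0$ on the columns with label $b^0$, and $D^{-1}\le\psi\le3$ on all the others.

Suppose $b^0\ne b^1$. Apply (a) to an entry where they differ and adjust the sign. This gives $\phi$ satisfying (6), with $|\phi|\le1+C_0D^{-2}$ and with $\phi=1$ on every column labelled $b^0$. Hence $\phi'=\phi-C_0\psi/D$ satisfies (7).

Suppose $b^0=b^1$. At most three labels occur in $Q$. So (b), applied to an index where $u^0$ and $u^1$ differ, gives (6) up to sign. No such index equals $b^0$.

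If $u^0_k=-1$ and $u^1_k=1$ for some $k$, then $\phi'=-\zeta_k$ satisfies (7). Otherwise $u^1\le u^0$, and the congruence provides a set $K$ of $D$ indices with $u_k^0=1$ and $u_k^1=-1$. Take

$$\phi'=\frac1D\Big(\sum_{k\in K}\zeta_k-\psi\Big).$$

Then $\phi'(i)=1$, $\phi'(j)=-1$ and $\phi'\ge-1-3/D$. The sum can exceed $D$ only on a column whose label lies in $K$, and there the excess is at most $D^{-1}\le\psi$. So $\phi'\le1$, and (7) holds. $\square$

For $p=1$, this saving is due entirely to the subtracted norm. Nevertheless, on any given matrix that term gains at most one nonzero entry.

**Theorem 4.2.** *Let $1\le s<M$. A matrix that is $s$-exact for $L_p$ is $s$-exact for $g$. A matrix that is $(s+1)$-exact for $g$ is $s$-exact for $L_p$. Consequently*

$$N_g(s,M)\le N_p(s,M)\le N_g(s+1,M).$$

For $p=1$ the first assertion is contained in [17].

*Proof.* For the first assertion we may assume $\alpha>0$. If $x$ is $s$-sparse and $y\ne x$ has the same measurements, then $\|y\|_0>s$. Lemmas 2.2 and 3.1 give $g(x)<g(y)$.

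For the second, let $0\ne v\in\ker\mathbf A$ and $|S|\le s$. Since $v$ is not $s$-sparse, we may assume $v_j>0$ for some $j\notin S$. Put $R=(S\cup\{j\})^c$ and $x=-v_S-(T+v_j)e_j$ with $T>0$. Then

$$g(T,v_S)\le g(x)<g(x+v)=g(T,v_R).$$

For fixed $u$ and $T\to\infty$,

$$g(T,u)=(1-\alpha)T+T^{1-p}\big(\mu(u)/p+o(1)\big).$$

It follows that

$$\mu(v_S)\le\mu\big(v_{(S\cup\{j\})^c}\big)<\mu(v_{S^c}),\tag{8}$$

and Lemma 2.2 applies. $\square$

**Remark 4.3.** The volume argument of [5, 9] limits the saving in Theorem 4.1. Suppose that $\mu(y)\ge\Delta$ whenever $\mathbf Ay=\mathbf A(e_i-e_j)$ with $i\ne j$. The sets $\mathbf Ae_i+\mathbf A\{\mu<\Delta/2\}$ are then disjoint subsets of $\mathbf A\{\mu<1+\Delta/2\}$, so $M\le(1+2/\Delta)^{N/p}$.

A weakly 2-exact matrix for $L_1$ admits $\Delta=2$, so breaking ties in (1) cannot yield Theorem 4.1. A 2-exact matrix for $g$ admits $\Delta=1$. Indeed, (8) gives $|1-y_i|^p\le\mu(y_{\{i,j\}^c})$, since its first inequality also holds when $v_j=0$. If $p=1$, it admits $\Delta=2-\alpha$, as we see by letting $T\to\infty$ in

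$$g(e_i-(T+1)e_j)\le g(y-Te_j)\le(1-\alpha)T+\|y\|_1 .$$

Therefore

$$\nu(p,q,\alpha)\ge\frac p{\log_23},\qquad \nu(1,q,\alpha)\ge\Big(\log_2\frac{4-\alpha}{2-\alpha}\Big)^{-1}.\tag{9}$$

The exponent $p$ has a much stronger effect than the subtracted norm.

**Theorem 4.4.** *For $0<r<p\le1$ there are $c,C>0$ with the following property. If $s\ge2$, $M\ge Cs$, and $\mathbf A\in\mathbb R^{N\times M}$ is $s$-exact for $L_p$, then $\mathbf A(\mathbf I+\mathbf W)$ is $\lfloor(1+c)s\rfloor$-exact for $L_r$ for some $\mathbf W\in\mathbb R^{M\times M}$.*

*Proof.* Put $\beta=r/p$, $\theta=10^{-4}$, $J=204$ and $\gamma=\theta^{J+1}$. Choose $\varepsilon\in(0,\frac12)$ with $\varepsilon^{\beta-1}-1\ge3/\gamma$, and let $c=\varepsilon(1-2^{\beta-1})/48$. Let $\mathbf P_1,\dots,\mathbf P_J$ be the matrices of independent uniform permutations $\pi_1,\dots,\pi_J$, and put

$$\mathbf W=\sum_{j=1}^J(c\theta^j)^{1/p}\mathbf P_j,\qquad \rho(y)=\inf_{v\in\ker\mathbf A}\mu(y+v).$$

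Then $\mu(\mathbf Wy)\le c\mu(y)$. The function $\rho$ is subadditive and equals $\mu$ on $s$-sparse vectors.

*Step 1: a bad null vector is almost sparse.* Let $k=\lfloor(1+c)s\rfloor$. Suppose that $v\in\ker\mathbf A(\mathbf I+\mathbf W)$, with $\mu(v)=1$, violates the condition of Lemma 2.2 for $L_r$ at order $k$. With $u_i=(v_i^*)^p$, this means

$$\sum_{i\le k}u_i^\beta\ge\sum_{i>k}u_i^\beta.\tag{10}$$

Lemma 2.2, applied to $v+\mathbf Wv$, gives $\sum_{i\le s}u_i\le(1+c)/2$. Hence $H=\sum_{i\le k}u_i\le(1+c)^2/2<1$, and $\lambda=u_k>0$. Multiplying (10) by $\lambda^{1-\beta}$ yields

$$\sum_{u_i>0}u_i\,\big|(\lambda/u_i)^{1-\beta}-1\big|\le2H-1\le3c .$$

It follows that $H\ge1/2$, that the $u_i$ outside $(\lambda/2,2\lambda)$ sum to at most $\varepsilon/16$, and that the $u_i\le\varepsilon\lambda$ sum to at most $\gamma c$.

In particular $\frac12\le2\lambda k+\frac14$, so $\lambda\ge1/(16s)$. Thus at most $32s$ of the $u_i$ exceed $\lambda/2$, and at most $s$ lie in $(\varepsilon\lambda,\lambda/2]$.

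Replace by zero the entries of $v$ with $|v_i|^p\le\varepsilon\lambda$. Round the others towards zero to multiples of $h$, where $h^p=\gamma c/(33s)$. The resulting vector $\xi$ satisfies $\mu(v-\xi)\le2\gamma c$, and therefore

$$\rho(\xi+\mathbf W\xi)\le4\gamma c.\tag{11}$$

It belongs to the set $\mathcal N$ of $33s$-sparse vectors in $h\mathbb Z^M$ with $\mu(\xi)\le1$ that have at least $s$ entries with $|\xi_i|^p\ge1/(20s)$. This set satisfies

$$|\mathcal N|\le\binom M{33s}e^{h^{-p}}\Big(\sum_{l\in\mathbb Z}e^{-|l|^p}\Big)^{33s}\le(C_1M/s)^{33s},\qquad C_1=C_1(p,r).$$

*Step 2: (11) is unlikely.* Assume $M\ge66s$. Fix $\xi\in\mathcal N$ and a set $I$ of $n=\lfloor s/2\rfloor\ge s/3$ indices with $|\xi_i|^p\ge1/(20s)$. Condition on the values of all $\pi_j$ on $\operatorname{supp}\xi\setminus I$. The restrictions $\pi_j|_I$ remain independent, and each is uniform among at least $(M/2)^n$ possibilities.

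Suppose that two outcomes $\pi,\pi'$ satisfy (11) and agree on $I$ at all levels before $j$. The vector $(\mathbf P_j-\mathbf P_j')\xi_I$ is $s$-sparse, so

$$c\theta^j\mu\big((\mathbf P_j-\mathbf P'_j)\xi_I\big)\le8\gamma c+2c\sum_{l>j}\theta^l\le11c\theta^{j+1}.$$

Hence $|\pi_j(I)\setminus\pi_j'(I)|\le220\theta s\le n/2$. Given the earlier levels, at most $2^n(nM)^{n/2}$ values of $\pi_j|_I$ are therefore compatible with (11). So (11) has probability at most

$$(16n/M)^{nJ/2}\le(8s/M)^{34s}.$$

For $C$ large, $|\mathcal N|(8s/M)^{34s}<1$. Then some $\mathbf W$ violates (11) for every $\xi\in\mathcal N$, and Step 1 completes the proof. $\square$

Theorems 4.2 and 4.4 together show that, at large sparsity, no choice of $q$ and $\alpha$ makes up for a larger exponent.

**Corollary 4.5.** *Let $g'$ and $g$ be weighted penalties with first exponents $r<p$ and arbitrary other parameters. For $s\ge2$ and $M\ge Cs$,*

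$$N_{g'}\big(\lfloor(1+c)s\rfloor,M\big)\le N_g(s+1,M).$$

## 5. Remarks on the Case $\alpha=1$

The saving obtained in the proof of Theorem 4.1 is very small. For the unweighted model, a different matrix gives an explicit one.

**Theorem 5.1.** *If $p=\alpha=1$ and $1<q\le2$, then for $M\ge2$,*

$$N_g(2,M)\le6\lceil\log_{70}(2M)\rceil+2\le0.979\log_2M+9 .$$

*Proof.* Let $\mathbf B$ be the $6\times35$ matrix with entries $\mathbf 1_U(k)-\mathbf 1_U(7)$, where $k\le6$ and $U$ runs over the 3-subsets of $\{1,\dots,7\}$. Its row space consists of the functions $\phi(U)=\sum_{k\in U}\phi_k$ with $\phi\in\mathbb R^7$ and $\sum_k\phi_k=0$.

*Step 1: linear inequalities.* Let $v\in\ker\mathbf B$ have $d>0$ and $a_1+a_2=2$. Let the triples $T,T',U_1,U_2$ carry $a_1,a_2,w_1,w_2$, with $v_T>0$.

If $v_{T'}\le0$, take $k\in T\setminus T'$ and $l\in T'\setminus T$. If $v_{T'}>0$ and $T\cap T'\ne\emptyset$, take $k\in T\cap T'$ and $l\notin T\cup T'$. In both cases $\phi=e_k-e_l$ gives $d\le0$. So we may assume $T=\{1,2,3\}$, $T'=\{4,5,6\}$ and $v_{T'}>0$. Then $\phi=e_1-e_7$ gives $d\le a_2$.

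Every $\phi$ with $\phi(T)=\phi(T')=-1$ gives $2\le\sum_{U\ne T,T'}|\phi(U)||v_U|$. We deduce that

$$d\le\tfrac12,\qquad \tau\ge d,\qquad 2w_2+3\tau\ge2.\tag{12}$$

The first inequality comes from $\phi=(-\frac13,\dots,-\frac13,2)$.

For the second, put $\phi^{ij}=2e_7-e_i-e_j$ with $i\in T$, $j\in T'$. Then $|\phi^{ij}(U)|=2-|\{i,j\}\cap E(U)|$, where $E(U)=U\setminus\{7\}$ if $7\in U$, and $E(U)=\{1,\dots,6\}\setminus U$ otherwise. The sets $E(U_1),E(U_2)$ have at least two elements each. If both lie in $T$, or both in $T'$, they intersect. If not, one meets $T$ and the other meets $T'$. So some pair $\{i,j\}$ meets both, and $2\le w_1+w_2+2\tau$.

For the third, if $E(U_1)$ meets both $T$ and $T'$, use a $\phi^{ij}$ that vanishes at $U_1$. Otherwise, by symmetry, $U_1=\{1,2,7\}$, and we use $\phi=2e_7+e_3-e_1-e_2-e_j$ with $j\in T'$. It vanishes at $U_1$. Its modulus is 3 at $\{1,2,j\}$ and at $\{3,k,7\}$ for $k\in T'\setminus\{j\}$, and is at most 2 elsewhere. Choose $j$ so that $|\phi(U_2)|\le2$.

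*Step 2: $\mathbf B$ is weakly 2-exact.* Put $t=1-w_2-\tau$, so that $w_1=1-d+t$. Since $w_1\le1$, we have $t\le d\le\frac12$. By (12), $\tau\ge\max\{d,2t\}$. We claim that

$$\|w\|_2^2\le(1-d)(2-d).\tag{13}$$

For $t\le0$ this follows from $w_1\le1-d$. For $t>0$, the bound $\|w\|_2^2\le w_1^2+w_2(w_2+\tau)$ gives

$$\|w\|_2^2-(1-d)(2-d)\le d-2td+2t^2-\tau(1-t).$$

The right side is at most $t(2t-d)\le0$ if $2t\le d$, and at most $(d-2t)(1-2t)\le0$ otherwise. This proves (13).

Two applications of Hölder's inequality now give $\|w\|_q^q\le\|w\|_1^{2-q}\|w\|_2^{2q-2}$ and

$$\|w\|_q+d\le(2-d)^{1/q}(1-d)^{1-1/q}+d\le2^{1/q}\le\|a\|_q .$$

So Lemma 3.2 applies.

*Step 3: signed products.* Take as columns all stacks $(\epsilon_1\mathbf Be_{V_1},\dots,\epsilon_n\mathbf Be_{V_n})$, where the $V_l$ are triples, $\epsilon_l=\pm1$ and $\epsilon_1=1$. This gives a $6n\times\frac1270^n$ matrix. Let $x$ be supported on two columns, and let $y$ have the same measurements. If the two columns use different triples in some block, the argument of Lemma 3.4(i), with signed sums, gives $g(y)\ge g(x)$.

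Otherwise the two entries of $x$ add in one block and subtract in another. A function $\pm(e_k-e_l)$ on the former block gives $\phi$ in the row space with $|\phi|\le1$ and $\langle\phi,x\rangle=x_1^*+x_2^*$. Hence $\sigma_0(y)\ge\sigma_0(x)$.

Let the column $i$ carry $y_1^*$. A multiple of some $e_k-e_l$ on the latter block gives $\psi$ with $|\psi|\le1$, $\psi(i)=-\phi(i)$ and $|\langle\psi,x\rangle|\le x_1^*-x_2^*$. Hence

$$\sigma_1(y)\ge\tfrac12\langle\phi+\psi,y\rangle=\tfrac12\langle\phi+\psi,x\rangle\ge x_2^*=\sigma_1(x).$$

By Lemma 3.1 the matrix is weakly 2-exact. Apply Lemma 3.4(ii) with $n=\lceil\log_{70}(2M)\rceil$, and note that $6/\log_270<0.979$. $\square$

Together with (9), this gives the following.

**Corollary 5.2.** *For the $L_{1-2}$ model, $0.630<\nu(1,2,1)<0.979$.*

## 6. Conclusions

With optimal matrices, every non-convex weighted $L_{p-q}$ model recovers all 2-sparse signals from a constant factor fewer measurements than $L_1$ minimization. At large sparsity, the subtracted norm adds at most one recoverable entry, while lowering $p$ adds a fixed proportion. These results concern global minimizers and noiseless data. We have not determined the exact value of $\nu$, nor whether the models with $p=1$ and $\alpha>0$ save a constant factor at a fixed sparsity $s\ge3$.

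## References

[1] N. Bi and W.-S. Tang, A necessary and sufficient condition for sparse vector recovery via $\ell_1-\ell_2$ minimization. Appl. Comput. Harmon. Anal., 56, 2022, 337–350.

[2] J. M. Borden, Optimal asymmetric error detecting codes. Inform. and Control, 53, 1982, 66–73.

[3] E. Candès, J. Romberg and T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. IEEE Trans. Inf. Theory, 52, 2006, 489–509.

[4] R. Chartrand and V. Staneva, Restricted isometry properties and nonconvex compressive sensing. Inverse Problems, 24, 2008, 035020.

[5] L. Danzer and B. Grünbaum, Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. Math. Z., 79, 1962, 95–99.

[6] D. L. Donoho, Compressed sensing. IEEE Trans. Inf. Theory, 52, 2006, 1289–1306.

[7] D. L. Donoho, Neighborly polytopes and sparse solutions of underdetermined linear equations. Technical report, Stanford University, 2005.

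[8] E. Esser, Y. Lou and J. Xin, A method for finding structured sparse solutions to nonnegative least squares problems with applications. SIAM J. Imaging Sci., 6, 2013, 2010–2046.

[9] S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$. J. Complexity, 26, 2010, 629–640.

[10] H. Ge, W. Chen and M. K. Ng, New restricted isometry property analysis for $\ell_1-\ell_2$ minimization methods. SIAM J. Imaging Sci., 14, 2021, 530–557.

[11] B. Gerencsér and V. Harangi, Acute sets of exponentially optimal size. arXiv:1709.03411, 2017.

[12] R. Gribonval and M. Nielsen, Highly sparse representations from dictionaries are unique and independent of the sparseness measure. Appl. Comput. Harmon. Anal., 22, 2007, 335–355.

[13] R. Gribonval and M. Nielsen, Sparse representations in unions of bases. IEEE Trans. Inf. Theory, 49, 2003, 3320–3325.

[14] N. Linial and I. Novik, How neighborly can a centrally symmetric polytope be? Discrete Comput. Geom., 36, 2006, 273–281.

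[15] H. K. Nigam and S. Yadav, Sparse recovery for compressive sensing via weighted $L_{p-q}$ model. Filomat, 36, 2022, 4709–4716.

[16] I. Novik, From acute sets to centrally symmetric 2-neighborly polytopes. SIAM J. Discrete Math., 32, 2018, 1572–1576.

[17] H. Tran and C. Webster, A class of null space conditions for sparse recovery via nonconvex, non-separable minimizations. arXiv:1710.07348, 2017.

[18] M. Wang, W. Xu and A. Tang, On the performance of sparse recovery via $\ell_p$-minimization ($0\le p\le1$). IEEE Trans. Inf. Theory, 57, 2011, 7255–7278.

[19] P. Yin, Y. Lou, Q. He and J. Xin, Minimization of $\ell_{1-2}$ for compressed sensing. SIAM J. Sci. Comput., 37, 2015, A536–A563.

[20] Y. Zhao, X. He, T. Huang and J. Huang, Smoothing inertial projection neural network for minimization $L_{p-q}$ in sparse signal reconstruction. Neural Networks, 99, 2018.
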